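# The Min-Max Log-Loss Regret of Batch Learning for Every VC Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fogel and Feder bounded the min-max log-loss regret of batch learning by the capacity of the model class divided by the sample size $N$. Consider models that split the features into two groups, using a class of VC dimension $d$, and give each group an unknown outcome probability. For these models the bound is of order $d\log N/N$, which is known to be attained by some classes. We determine the regret for every class. With an error of $O(d\log\log N/N)$ it equals $\log\Gamma(N)/N$, where $\Gamma(N)$ is the largest number of patterns on $N$ points in a Hamming ball of radius $d$. Only four rates occur: $1/N$, $\log\log N/N$, $\log N/N$ and $1$. We find the leading constant for every infinite class; in the $\log\log N/N$ case it is always one. The upper bounds follow from a local redundancy-capacity bound, valid for arbitrary model classes, that preserves leading constants.**

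## I. Introduction

In batch learning with log-loss, a learner sees $N-1$ examples and assigns a probability to one more outcome. The usual analysis charges it a $1/N$ share of the cost of coding all $N$ outcomes. Much of that cost is spent on locating the model roughly, which the training set has already done. This paper identifies the part that remains.

### A. Previous Results

Fogel and Feder [1] showed that the min-max regret is a conditional capacity, and that it is at most $\max_w I(Y^N;\theta)/N$. For two-group models they deduced the bound $(d\log(eN)+2\log N)/N$, and they asked whether it can be improved.

The best general bound we know of is in their later paper [2]. It gives $(d+o(1))\log N/N$, under mild conditions and even for individual outcome sequences, and matches it for one class of each dimension $d$. It also gives $O(1/N)$ for deterministic classes whose one-inclusion graphs have bounded degree. For the sequential problem with i.i.d. features, Wu and Szpankowski [3] recently obtained cumulative regret $O(d\log N)$. These results settle the worst class of a given dimension, but not the regret of a given class.

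Logarithmic factors in the Yang–Barron bound [4] can often be removed by localization. Compton et al. [5] first estimate in Hellinger distance and then aggregate over a local cover, losing constant factors. In classification, the star number of Hanneke and Yang [6] controls the local entropy of a VC class [7].

An iterated logarithm is known in the Gaussian problem with one change-point. Gao, Han and Zhang [8] found the order of the estimation risk, and Verzelen et al. [9] found the sharp detection threshold. We credit other borrowed techniques where they are used.

### B. Main Contributions

Theorem 1 replaces the capacity of the class by the capacity of its Hellinger balls, with leading constant one.

Theorem 2, our main result, evaluates the regret $R_N$ of two-group models on the worst feature sequence. In nats:

| Class of partitions | $R_N$ |
|---|---|
| finite | of order $1/N$ |
| infinite, finite star number | $(1+o(1))\log\log N/N$ |
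| infinite star number, finite VC dimension | $(1+o(1))\log\Gamma(N)/N$ |
| infinite VC dimension | $\log 2$ |

For example, thresholds have $R_N\sim\log\log N/N$. Halfspaces in $\mathbb R^k$, $k\ge2$, have $R_N\sim\lfloor k/2\rfloor\log N/N$, although $d=k+1$.

Theorem 3 shows that the same table holds for i.i.d. features.

### C. Paper Outline

Section II fixes the setting. Section III proves the local bound, and Section IV proves the main result. Section V treats i.i.d. features, Section VI compares with earlier bounds through examples, and Section VII concludes.

## II. Formal Problem Definition

Logarithms are natural unless a base is shown. The notation $O(\cdot)$ hides absolute constants unless a subscript shows a dependence.

### A. Learning with Data Features

The outcome alphabet is finite. The sequence $x^N$ is known and may contain repetitions. Under $\theta\in\Theta$, the outcomes are independent and $Y_i$ has law $P_{\theta,i}=p_\theta(\cdot|x_i)$.

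As in [1], the examples come in random order, so the test position is uniform. Writing $Y_{-i}$ for all outcomes but the $i$-th, the min-max regret is

$$R^*(x^N)=\inf_q\sup_\theta\frac1N\sum_{i=1}^N E_\theta\, D\big(P_{\theta,i}\,\|\,q_i(\cdot|Y_{-i})\big).$$

For a prior $w$, let $R(w)$ be the average regret of its Bayes predictor. Theorem 2 of [1] states that

$$R^*(x^N)=\sup_wR(w),\qquad NR(w)=\sum_{i=1}^N I(Y_i;\theta|Y_{-i})\le I(Y^N;\theta).\tag{1}$$

We put $R_N=\sup_{x^N}R^*(x^N)$.

Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and $\rho(\theta,\theta')=\sum_ih^2(P_{\theta,i},P_{\theta',i})$. We use the standard inequalities [10, Lemma 5]

$$h^2(P,Q)\le D(P\|Q)\le\Big(2+\log\max_y\frac{P(y)}{Q(y)}\Big)h^2(P,Q).\tag{2}$$

Let $\mathrm{Cap}(r)$ be the supremum of $I(Y^N;\theta)$ over all $\theta_0\in\Theta$ and all priors on the ball $\{\theta:\rho(\theta,\theta_0)\le r\}$.

### B. Two-Group Models

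Let $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ have at least two members. Outcomes are binary. A model is $\theta=(g,p_0,p_1)\in\mathcal G\times[0,1]^2$, with $p_\theta(1|x)=p_{g(x)}$.

A *pattern* is the restriction of some $g\in\mathcal G$ to a finite set or sequence of features. Distances between patterns are Hamming distances. We need three quantities.

- The VC dimension of $\mathcal G$ is denoted by $d$.
- The *star number* $s$ [6] is the supremum of the $m$ for which there are points $z_1,\dots,z_m$ and $g_0,\dots,g_m\in\mathcal G$ such that, for $1\le i,j\le m$, $g_j(z_i)\ne g_0(z_i)$ exactly when $i=j$.
- For $d<\infty$, $\Gamma(N)$ is the largest number of patterns on $X$ within distance $d$ of a center in $\{0,1\}^X$. The maximum is over all $X\subseteq\mathcal X$ with $|X|\le N$ and all centers.

## III. A Local Redundancy-Capacity Bound

The following holds for any class $\Theta$ and any $x^N$. Taking constant features, it covers learning without features.

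**Theorem 1.** *Let $a\ge0$ and $b\ge1$. If $\mathrm{Cap}(r)\le a+b\log(r/b)$ for all $r\ge b$, then*

$$NR^*(x^N)\le a+2b+4b\log(17+8a/b).$$

*Proof.* We first bound the information of any prior $w$ by its spread. Let $\theta,\theta'$ be independent draws from $w$, and put

$$\mathrm{var}(w)=\tfrac12E\rho(\theta,\theta')=\sum_iE\big\|\sqrt{P_{\theta,i}}-E\sqrt{P_{\theta,i}}\big\|_2^2 .$$

Choose $\theta_0$ with $E\rho(\theta,\theta_0)\le2\,\mathrm{var}(w)$. Let $T\ge0$ be the least integer with $\rho(\theta,\theta_0)\le b2^T$. Then $2^T\le1+2\rho(\theta,\theta_0)/b$, so $ET\log2\le\log(1+4\,\mathrm{var}(w)/b)$.

Comparison with a geometric law gives $H(T)\le(1+ET)\log2$. The hypothesis gives $I(Y^N;\theta|T)\le a+b\,ET\log2$. With $A=a+b$, we obtain

$$I(Y^N;\theta)\le H(T)+I(Y^N;\theta|T)\le A+2b\log\big(1+4\,\mathrm{var}(w)/b\big).\tag{3}$$

Now fix $w$. Let $S$ contain each position independently with probability $t$, and let $f(t)=E_S\,I(Y_S;\theta)$. Differentiating this polynomial, as in the area theorem for erasure channels [11], gives

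$$f'(t)=\sum_iE_S\,I(Y_i;\theta|Y_{S\setminus\{i\}}).$$

Each information equals $H(Y_i|Y_{S\setminus\{i\}})-H(Y_i|\theta)$, which does not increase with $S$. So $f'$ is nonincreasing, and $f'(1)=NR(w)$. Hence

$$F(t):=f(1)-f(t)\ge(1-t)NR(w).\tag{4}$$

Let $w_S$ be the posterior given $(S,Y_S)$. The $i$-th term of $f'(t)$ is the expected divergence from $P_{\theta,i}$ to a law determined by $(S,Y_S)$. By (2), and because the conditional mean minimizes squared error, $f'(t)\ge E\,\mathrm{var}(w_S)$.

Also $F(t)=E_S\,I(Y_{S^c};\theta|Y_S)$. Given $(S,Y_S)$, the vector $Y_{S^c}$ is distributed as part of a fresh sample under the prior $w_S$. Applying (3) to $w_S$ and using Jensen's inequality,

$$F(t)\le A+2b\log\big(1+4f'(t)/b\big).$$

For $u=\exp((A-F)/(2b))$, this says that $u'=uf'/(2b)\ge(1-u)/8$. Since $u(0)>0$, it follows that $u(t)\ge1-e^{-t/8}\ge t/(t+8)$. Therefore

$$F(t)\le A+2b\log(1+8/t).$$

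Take $t=b/(a+2b)\le1/2$ in (4), and take the supremum over $w$. □

With $b=1$ and $a$ equal to the capacity, Theorem 1 recovers the bound in (1) up to an additive $O(\log(2+a))/N$. The gain is that $a$ may be far smaller than the capacity.

## IV. Batch Learning of VC Classes

**Theorem 2.** *If $d=\infty$, then $R_N=\log2$. If $d<\infty$, then for all $N\ge3$,*

$$\big|NR_N-\log\Gamma(N)\big|\le C\,d\log\log N,\tag{5}$$

*where $C$ is an absolute constant. Moreover, for fixed $\mathcal G$ with $d<\infty$, as $N\to\infty$:*

1. *If $\mathcal G$ is finite, then $R_N\asymp1/N$.*
2. *If $\mathcal G$ is infinite and $s<\infty$, then $R_N\sim\log\log N/N$.*
3. *If $s=\infty$, then $R_N\sim\log\Gamma(N)/N$, and $\log N\le\log\Gamma(N)\le d\log(eN)$.*

The proof occupies this section. Until its last subsection, assume $d<\infty$ and put

$$s_N=\min(s,N),\qquad\sigma=2+\log(8s_N),\qquad J=\min(|\mathcal G|,\,3+\log_2N).$$

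### A. Counting Patterns

Given a center, we identify each pattern with its *difference set*, the set of positions where it differs from the center. The first lemma is a standard property of the star number.

**Lemma 1.** *Let $v$ be a pattern on at most $N$ features. The difference sets of the patterns within distance $\delta$ of $v$ cover at most $s_N\delta$ positions. Consequently, $\log\Gamma(N)\le d\sigma$.*

*Proof.* Take a minimal subfamily of these sets with the same union. Each member contains a position that belongs to no other member. These positions form a star, so there are at most $s_N$ members. This proves the first claim.

The patterns in a ball of radius $d$ are within $2d$ of any one of them. So they vary on at most $2ds_N$ positions, and Sauer's lemma bounds their number by $(2es_N)^d$. □

The next lemma is a bound of Clarkson–Shor type [13] for an arbitrary VC class.

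**Lemma 2.** *On at most $N$ features, a ball of real radius $k\ge d$ around a pattern contains at most $(ek/d)^d\,\Gamma(N)$ patterns.*

*Proof.* Deleting repeated features merges no patterns and increases no distance. So let $\mathcal F$ be the family of difference sets on a set $X$ of $n\le N$ points. Its VC dimension is at most $d$. We may assume $n>d$ and $k>d$.

The one-inclusion graph joins two members of $\mathcal F$ when they differ in one point. By [12], it has an orientation with all out-degrees at most $d$. For $A\in\mathcal F$, let $B(A)$ be a set of exactly $d$ points that includes the directions of the edges leaving $A$. For each $x$, the map $A\mapsto A\setminus\{x\}$ is then injective on $\{A:x\notin B(A)\}$.

Let $T_m(\mathcal F)$ be the sum, over $m$-subsets $S\subseteq X$, of the number of distinct traces $A\cap S$ of size at most $d$. Put $j_A=\max(|A|,d)$. We claim that every family of VC dimension at most $d$ on $n$ points satisfies

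$$T_m(\mathcal F)\ge\sum_{A\in\mathcal F}\binom{n-j_A}{m-d},\qquad d\le m\le n.\tag{6}$$

For $n=m$, both sides count the members of size at most $d$. For $n>m$, induction on $n$ gives

$$(n-m)T_m(\mathcal F)=\sum_xT_m(\mathcal F|_{X\setminus\{x\}})\ge\sum_A\sum_{x\notin B(A)}\binom{n-1-j_{A\setminus\{x\}}}{m-d}.$$

Fix $A$ and write $j=j_A$. Among the $n-d$ points outside $B(A)$, at least $j-d$ have $j_{A\setminus\{x\}}=j-1$, and all have $j_{A\setminus\{x\}}\le j$. The inner sum is thus at least

$$(j-d)\binom{n-j}{m-d}+(n-j)\binom{n-j-1}{m-d}=(n-m)\binom{n-j}{m-d},$$

where the second term is zero if $j=n$. This proves (6).

By definition, $T_m(\mathcal F)\le\binom nm\Gamma(N)$. Multiply (6) by $t^m(1-t)^{n-m}$, with $t=d/k$, and sum over $m$:

$$\Gamma(N)\ge\sum_At^d(1-t)^{j_A-d}\ge|\mathcal F|\,t^d(1-t)^{k-d}\ge|\mathcal F|\Big(\frac d{ek}\Big)^d.\qquad\square$$

We pass to packings by sampling, as in the shallow packing lemma [14].

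**Lemma 3.** *Let $\delta>0$ and $K\ge1$. If $M$ patterns on $x^N$ have all pairwise distances in $(\delta,K\delta]$, then*

$$\log M\le\log\Gamma(N)+O(d\log(K\sigma)).$$

*Proof.* Put $z=\log(4M)/d$. We may assume $z\ge1$. Keep each position independently with probability $t=\min(1,dz/\delta)$.

A given pattern merges with another with probability at most $M(1-t)^\delta\le1/4$. By Markov's inequality, its remaining distance from the first pattern exceeds $4Kdz$ with probability at most $1/4$. So some sample leaves at least $M/2$ distinct patterns in a ball of radius $4Kdz$. Lemma 2 gives

$$dz\le\log\Gamma(N)+d\log(32eKz).\tag{7}$$

Lemma 1 and $\log z\le z/2$ now give $z\le2\sigma+2\log(32eK)=O(K\sigma)$. Substitute this in the right side of (7). □

### B. The Upper Bound

**Lemma 4.** *For every $N$,*

$$NR_N\le\log\Gamma(N)+\log J+O\big(d\log(\sigma+\log J)\big).$$

*Proof.* Fix $x^N$, a model $\theta_0$ and $r\ge d$. We cover the ball $\rho(\theta,\theta_0)\le r$ in divergence.

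*Rounding the probabilities.* Write a Bernoulli parameter as $\sin^2\phi$, with $\phi\in[0,\pi/2]$. The Hellinger distance is then $2\sin(|\phi-\phi'|/2)$, which lies between $\frac2\pi|\phi-\phi'|$ and $|\phi-\phi'|$.

To round $P$ at level $j$, cut $[0,\pi/2]$ into $2^j$ equal intervals and move $\phi$ to the midpoint $\hat\phi$ of its interval. We have $\phi\le2\hat\phi$ and $\pi/2-\phi\le2(\pi/2-\hat\phi)$. So the rounded law satisfies

$$P\le4\hat P,\qquad h(P,\hat P)\le2^{-j}.$$

At most $2u+1$ rounded laws of level $j$ lie within distance $u2^{-j}$ of any given law.

Take $\theta=(g,p_0,p_1)$ in the ball, and let $n_c$ be the number of positions in group $c\in\{0,1\}$. If that group is empty, set $n_c=1$ and reset the irrelevant parameter $p_c$ to one of the probabilities of $\theta_0$. Round the law of group $c$ to $\hat P_c$ at level $j_c=\lceil\log_4(\sigma n_c)\rceil$. The rounded model $\hat\theta$ satisfies $\rho(\theta,\hat\theta)\le2/\sigma$.

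As the size of group 1 grows, $j_1$ rises and $j_0$ falls, each by at most $\lceil\log_4N\rceil$ in total. The pair $(j_0,j_1)$ is also determined by $g$. Hence it takes at most $J$ values.

Since $\theta$ is in the ball, the law of group $c$ is within $\sqrt{r/n_c}\le2\sqrt{r\sigma}\,2^{-j_c}$ of one of the two laws of $\theta_0$. Thus $\hat P_c$ is within $3\sqrt{r\sigma}\,2^{-j_c}$ of that law. Given $j_c$, this leaves at most $14\sqrt{r\sigma}$ choices. In all, at most $196Jr\sigma$ pairs $(\hat P_0,\hat P_1)$ occur.

*Covering the partitions.* Fix such a pair, consider the models in the ball that round to it, and let $\gamma=h^2(\hat P_0,\hat P_1)$. If $\gamma=0$, then by (2) the single product law $\hat P_0^N$ is within divergence $2$ of all of them.

Otherwise, the triangle inequality for $\sqrt\rho$ shows that their patterns have pairwise distances at most

$$\big(2\sqrt r+2\sqrt{2/\sigma}\big)^2/\gamma\le16r/\gamma.$$

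Put $\delta=d/(\gamma\sigma)$, and take a maximal set of these patterns with pairwise distances greater than $\delta$. Lemma 3 bounds its size, with $K=16\sigma r/d$.

For each selected pattern $v$, let $U$ be the union of difference sets in Lemma 1, so that $|U|\le s_N\delta$. Put $\eta=1/(2s_N)$ and define a product law by

$$Q_i=\begin{cases}(1-\eta)\hat P_{v_i}+\eta\hat P_{1-v_i},&i\in U,\\ \hat P_{v_i},&i\notin U.\end{cases}$$

Every model under consideration has its pattern within $\delta$ of some selected $v$. For that $v$, we have $P_{\theta,i}\le8s_NQ_i$ for all $i$. The triangle inequality and the convexity of $h^2$ give

$$\sum_ih^2(P_{\theta,i},Q_i)\le3\big(2/\sigma+\gamma\delta+\eta\gamma|U|\big)\le11d/\sigma.$$

By (2), $\sum_iD(P_{\theta,i}\|Q_i)\le11d$.

*Applying Theorem 1.* Code with the uniform mixture of all the product laws constructed. This bounds the capacity of the ball by the logarithm of their number plus $11d$. So, for an absolute constant $C_1\ge1$,

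$$\mathrm{Cap}(r)\le\log(J\,\Gamma(N))+C_1d\log(\sigma r/d),\qquad r\ge d.$$

Apply Theorem 1 with $b=C_1d$ and $a=\log(J\,\Gamma(N))+b\log(C_1\sigma)$. By Lemma 1, $a/b=O(\sigma+\log J)$, and the claim follows. □

### C. The Lower Bounds

In both constructions the posterior stays diffuse even when all outcomes are seen. We transfer this to the learner as follows. For an event $B$ determined by $\theta$, conditional Jensen gives

$$E[1_B\Pr(B|Y_{-i})]=E[\Pr(B|Y_{-i})^2]\le E[\Pr(B|Y^N)^2]=E[1_B\Pr(B|Y^N)].\tag{8}$$

The first construction plants a small difference set in noise, in the spirit of the planting argument of [15]. We repeat different features different numbers of times, so that each point of the set is just too faint to be found.

**Lemma 5.** *For $N\ge3$, $\;NR_N\ge\log\Gamma(N)-O(d\log\log N)$.*

*Proof.* Since $\Gamma(N)\le2^N$, we may assume that $N$ exceeds a large absolute constant. Put $L=\log N$ and $n=\lfloor N/L\rfloor$. If $d>n$, then $\Gamma(N)\le\sum_{i\le d}\binom Ni\le(eL)^d$ and there is nothing to prove. So assume $d\le n$.

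*A subfamily of tuples.* Start with $\Gamma(N)$ difference sets of size at most $d$ on a set $X$, and make four reductions.

1. If $|X|>n$, replace $X$ by an $n$-subset and keep the sets contained in it. A random subset keeps an expected fraction of at least $\binom nd/\binom Nd\ge(2eL)^{-d}$.
2. Fix $x_*\in X$. Keep the patterns with the more common value at $x_*$, and reset the center to that value there. Now no difference set contains $x_*$.
3. Keep the sets of the most common size $k\le d$.
4. Split $X\setminus\{x_*\}$ into $X_1,\dots,X_k$, and keep the sets with one point in each part. A random split keeps an expected fraction $k!/k^k\ge e^{-d}$.

If $k=0$, then $\log\Gamma(N)=O(d\log L)$ and we are done. Otherwise we obtain $\mathcal T_k\subseteq X_1\times\dots\times X_k$ with $\log|\mathcal T_k|\ge\log\Gamma(N)-O(d\log L)$.

*The prior.* For $j=k,\dots,1$, let $\nu(b)$ count the prefixes of length $j-1$ having at least $b$ extensions in $\mathcal T_j$. Choose an integer $b_j\in[1,n]$ maximizing $b\,\nu(b)$, and let $\mathcal T_{j-1}$ consist of the corresponding prefixes. Then

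$$|\mathcal T_j|=\sum_{b=1}^n\nu(b)\le(1+L)\,b_j\,|\mathcal T_{j-1}|.$$

Since $|\mathcal T_0|=1$, it follows that

$$\sum_j\log b_j\ge\log\Gamma(N)-O(d\log L).\tag{9}$$

Draw $\xi=(\xi_1,\dots,\xi_k)$ by choosing uniform extensions in $\mathcal T_1,\dots,\mathcal T_k$ successively. Then

$$\Pr(\xi_j=x\,|\,\xi_1,\dots,\xi_{j-1})\le1/b_j\quad\text{for every }x.\tag{10}$$

Let $\theta=(g,\epsilon,1-\epsilon)$, where $g$ has difference set $\xi$ and $\epsilon=1/L$. Flip the outcomes wherever the center equals 1. Outcomes are then Bernoulli$(1-\epsilon)$ at the points of $\xi$, and Bernoulli$(\epsilon)$ elsewhere in $X$.

*The features.* Put

$$\lambda=\log(L-1),\qquad u_j=\lfloor\lambda^{-1}\log(b_j/L^2)\rfloor,\qquad m_j=\max(u_j,0).$$

Repeat each point of $X_j$ exactly $m_j$ times. Since $m_j\le\lambda m_j\le L$, this uses at most $nL\le N$ positions. Fill the rest with $x_*$. By (9),

$$\lambda\sum_jm_j\ge\log\Gamma(N)-O(d\log L).\tag{11}$$

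From now on, $j$ ranges only over indices with $m_j\ge1$.

*The posterior.* Let $\alpha_j$ be the posterior mass, given all the data, of the true value of $\xi_j$. Let $E'$ average over an independent draw $\xi'$ from the prior. Let $\ell(\xi')$ be the likelihood ratio of $\xi'$ against i.i.d. Bernoulli$(\epsilon)$ outcomes, and let $\omega=\#\{j:\xi'_j=\xi_j\}$. Jensen's inequality under the posterior gives

$$\sum_j\alpha_j=\frac{E'[\ell(\xi')\omega]}{E'\ell(\xi')}\le\log E'[\ell(\xi')e^\omega]-\log E'\ell(\xi').$$

The expectation of $\log E'\ell(\xi')$ is a divergence, hence nonnegative.

Let $n_j$ be the number of occurrences of $\xi_j$ in the data; here $n_j=m_j$. Given $\xi$, $\xi'$ and the features, $\ell(\xi')$ is a product of independent factors, one for each $j$. The $j$-th factor has mean one if $\xi'_j\ne\xi_j$, and is at most $e^{\lambda n_j}$ otherwise. So the conditional mean of $\ell(\xi')e^\omega$ is at most

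$$\prod_j\big(1+1\{\xi'_j=\xi_j\}\,e^{1+\lambda n_j}\big).$$

Average over $\xi'$ using (10), last coordinate first. Jensen's inequality over the outcomes then gives

$$\sum_jE\alpha_j\le\sum_jE\log\big(1+e^{1+\lambda n_j}/b_j\big).\tag{12}$$

Since $n_j=u_j$ and $e^{\lambda u_j}\le b_j/L^2$, the right side is at most $ed/L^2$.

*The regret.* At a position $i$ with $x_i\in X_j$, the Bayes prediction is $q=\epsilon+(1-2\epsilon)\Pr(\xi_j=x_i|Y_{-i})$. The binary divergence $D(1-\epsilon\|q)$ is convex in $q$. At $q=\epsilon$ it has value $(1-2\epsilon)\lambda$ and slope at least $-L$. On the event $\xi_j=x_i$, the regret at $i$ is therefore at least

$$(1-2\epsilon)\lambda-L\Pr(\xi_j=x_i|Y_{-i}).$$

Off that event it is nonnegative. Summing over $i$ and using (8),

$$NR(w)\ge\sum_jm_j\big[(1-2\epsilon)\lambda-L\,E\alpha_j\big]\ge\lambda\sum_jm_j-O(d).\tag{13}$$

Together with (11), this proves the lemma. □

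The second construction uses change-points at geometrically spaced scales, as in [8]. We let the ratio between scales grow in order to obtain the exact constant.

**Lemma 6.** *Let $\mathcal G$ be infinite with $s<\infty$, and put $\Lambda=\log\log N$. For large $N$, $\;NR_N\ge\Lambda-O(\Lambda^{2/3})$.*

*Proof.* A standard Ramsey argument finds thresholds inside $\mathcal G$. Start from $\mathcal G_0=\mathcal G$. Choose a point $z_i$ on which $\mathcal G_{i-1}$ disagrees, and a value $c_i$ for which $\mathcal G_i=\{g\in\mathcal G_{i-1}:g(z_i)=c_i\}$ is infinite. Choose $g_i\in\mathcal G_{i-1}\setminus\mathcal G_i$. Then $g_j(z_i)=c_i$ for $i<j$, and $g_j(z_j)\ne c_j$.

By Ramsey's theorem, we may pass to an infinite subsequence on which $c_i=c$ for all $i$, and $g_j(z_i)=c'$ for all $i>j$. If $c'=c$, then $z_1,\dots,z_m$ form a star with center $g_{m+1}$ for every $m$, contradicting $s<\infty$. So $c'\ne c$, and $g_{j+1}$ separates $z_1,\dots,z_j$ from all later points.

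Put

$$K=\lceil\Lambda\rceil,\qquad M=\Big\lfloor\frac{\log N}{2\log K}\Big\rfloor,\qquad\kappa=\log M-2\Lambda^{2/3}.$$

For $1\le j\le M$, put $n_j=K^{M+j}$ and $\delta_j=\sqrt{2\kappa/n_j}$. Then $\sqrt N\le n_j\le N$ and $\Lambda-O(\Lambda^{2/3})\le\kappa\le\Lambda$.

Choose $x^N$ so that $z_1,\dots,z_j$ together occupy $n_j$ positions, for each $j\le M$. Fill the rest with $z_{M+1}$. Model $j$ has probability $(1+\delta_j)/2$ on $z_1,\dots,z_j$, and $1/2$ on the later points. Let the true index $\xi$ be uniform on $\{1,\dots,M\}$.

Let $\ell_j$ be the likelihood ratio of model $j$ against fair coins. Under model $j$, $\log\ell_j$ is a sum of $n_j$ independent terms $\log(1\pm\delta_j)$. Each has mean $\delta_j^2/2+O(\delta_j^4)$ and second moment at most $2\delta_j^2$. So $\log\ell_j$ has mean at most $\kappa+1$ and variance at most $4\Lambda$. With $T=\exp(\kappa+1+\Lambda^{2/3})$, Chebyshev's inequality gives $\Pr(\ell_\xi>T)\le4\Lambda^{-1/3}$.

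Let $\alpha$ be the posterior mass of the true index, and let $E_0$ be expectation under fair coins. Then

$$E\big[\alpha\,1\{\ell_\xi\le T\}\big]=\frac1M\sum_jE_0\big[\ell_j1\{\ell_j\le T\}\Pr(\xi=j|Y^N)\big]\le\frac TM.$$

Hence $E\alpha=O(\Lambda^{-1/3})$.

At a position $i$ with $x_i=z_j$, the Bayes prediction is $(1+\beta)/2$, where

$$\beta=\sum_{l\ge j}\delta_l\Pr(\xi=l|Y_{-i})\le\delta_j\big(\Pr(\xi=j|Y_{-i})+K^{-1/2}\big).$$

On the event $\xi=j$, Pinsker's inequality bounds the regret at $i$ from below by $(\delta_j-\beta)^2/2\ge\delta_j^2/2-\delta_j\beta$. For each $j$, sum this over $(1-1/K)n_j$ of the positions holding $z_j$. By (8),

$$NR(w)\ge\kappa(1-1/K)\big(1-2E\alpha-2K^{-1/2}\big)\ge\Lambda-O(\Lambda^{2/3}).\qquad\square$$

### D. Proof of Theorem 2

Predicting $1/2$ always has regret at most $\log2$. If $d=\infty$, the uniform prior on the noiseless labelings of $N$ shattered points attains this value.

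Let $d<\infty$. Both $\sigma$ and $J$ are $O(\log N)$, so Lemmas 4 and 5 give (5).

If $\mathcal G$ is finite, then $\Gamma(N)$, $J$ and $\sigma$ are bounded, and Lemma 4 gives $NR_N=O_{\mathcal G}(1)$. For the converse, take $p_0=p_1$ uniform on $[0,1]$. After $N-1$ observations the expected posterior variance is $1/(6(N+1))$. Pinsker's inequality gives $R_N\ge1/(3(N+1))$.

If $\mathcal G$ is infinite and $s<\infty$, then $\sigma$ and $\Gamma(N)$ are bounded, by Lemma 1. Lemma 4 gives

$$NR_N\le\log\log N+O_{\mathcal G}(\log\log\log N),$$

and Lemma 6 matches the leading term.

If $s=\infty$, a star on $N$ points gives $\Gamma(N)\ge N+1$. Also $\Gamma(N)\le\sum_{i\le d}\binom Ni\le(eN)^d$. The last case now follows from (5). □

## V. An Alternative Formulation: i.i.d. Data Features

Suppose the features are drawn i.i.d. from a discrete law $\mu$, and define

$$R_N^{\rm iid}=\sup_\mu\inf_q\sup_\theta E\,D\big(p_\theta(\cdot|X_N)\,\|\,q(\cdot|X^N,Y^{N-1})\big).$$

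This definition lets the learner know $\mu$, but the upper bound below does not use that knowledge.

**Theorem 3.** *We have $R_N^{\rm iid}\le R_N$. For $d<\infty$ and $N\ge3$,*

$$NR_N^{\rm iid}\ge\log\Gamma(N)-O\big(d\sqrt{\log N}\,\log\log N\big).\tag{14}$$

*Moreover, $R_N^{\rm iid}\sim R_N$ for every infinite $\mathcal G$, and $R_N^{\rm iid}\asymp1/N$ for every finite $\mathcal G$.*

*Proof.* As observed in [1], the order of the features is uniform given their multiset. This gives $R_N^{\rm iid}\le R_N$.

For the lower bounds, keep the priors of Section IV and let $\mu$ be the empirical law of the constructed sequence $x^N$. Then $N$ times the Bayes regret is $\sum_iE\,D(P_{\theta,i}\|q_i)$, where $q_i$ is the prediction at $x_i$ given the $N-1$ training pairs. We take all posteriors and likelihood ratios with respect to these pairs, so (8) is not needed.

In Lemma 5, use $m_j=\max(u_j-\Delta,0)$ with $\Delta=\lceil3\sqrt L\rceil$. Given $\xi$, the count $n_j$ is now binomial with mean at most $m_j$. For $m_j\ge1$, put $\tau=\Delta/u_j<1$. Since $(1-\tau)e^\tau-1\le-\tau^2/2$,

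$$E(n_j-u_j)_+\le\tau^{-1}Ee^{\tau(n_j-u_j)}\le\tau^{-1}e^{u_j((1-\tau)e^\tau-1)}\le u_je^{-\Delta^2/(2u_j)}.$$

As $u_j\le L/\lambda$, each term on the right of (12) is at most

$$eL^{-2}+\lambda E(n_j-u_j)_+\le eL^{-2}+Le^{-9\lambda/2}=O(L^{-2}).$$

So (13) still holds, while (11) loses at most $d\lambda\Delta$. This proves (14), and hence $R_N^{\rm iid}\sim R_N$ when $d<\infty$ and $s=\infty$.

In Lemma 6, $\log\ell_j$ becomes a sum of $N-1$ independent terms, each nonzero with probability $n_j/N$. The same bounds on its mean and variance hold, so the proof is otherwise unchanged.

The lower bound for finite classes does not involve the features. Finally, if $d=\infty$, let $\mu$ be uniform on a shattered set whose size tends to infinity. The test feature is then new with probability tending to one, so $R_N^{\rm iid}=\log2$. □

## VI. Comparison to Previous Results

### A. Thresholds

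The barrier thresholds considered in [1] form an infinite class with $d=1$ and $s=2$. The bounds of [1] and [2] have order $\log N/N$. No evaluation of the capacity in (1) can improve that order, because the noiseless models alone have capacity $\log(N+1)$. Theorem 2 gives

$$R_N\sim\frac{\log\log N}{N}.$$

In particular, the $O(1/N)$ rate for deterministic thresholds [2] fails once the two probabilities are unknown.

### B. Halfspaces

For affine halfspaces in $\mathbb R^k$, $k\ge2$, the coefficient of $\log N/N$ is $k+3$ in the bound of [1] and $k+1$ in that of [2]. We claim that $\Gamma(N)\asymp N^{\lfloor k/2\rfloor}$ for fixed $k$, so that

$$R_N\sim\lfloor k/2\rfloor\,\frac{\log N}N.$$

For the lower bound, place the features on the curve $(t,t^2,\dots,t^k)$. Any $\lfloor k/2\rfloor$ of them are cut off by the halfspace $\prod_l(t-t_l)^2\le0$.

For the upper bound, realize each pattern strictly, with offset $\pm1$, and perturb the features into general position. Every pattern is then a cell in one of two simple hyperplane arrangements in $\mathbb R^k$. The center chooses a side of each hyperplane. A cell within distance $d$ of the center has a vertex that is strictly on the wrong side of at most $d$ hyperplanes. There are $O_k(N^{\lfloor k/2\rfloor})$ such vertices [13], and each lies on $2^k$ cells.

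### C. A Fractional Coefficient

Let $\mathcal X$ consist of the points and lines of the plane. Let $\mathcal G$ consist of the indicators of the pairs formed by a point and a line through it. Here $d=2$, and every pattern is within distance 2 of zero.

By the Szemerédi–Trotter theorem and its matching grid construction [16], the largest number of incidences among $N$ points and lines has order $N^{4/3}$. Hence $R_N\sim\frac43\log N/N$. The leading coefficient therefore need not be an integer.

## VII. Conclusions and Future Research Directions

The batch regret of a two-group model is governed by how many patterns crowd around a single center. When that number is bounded and the class is infinite, the remaining cost is that of finding the scale of the smaller group, which gives $\log\log N/N$.

Our evaluation concerns binary outcomes and the worst feature sequence or feature law. We have not determined the regret on each separate sequence, the constant for finite classes, or the second-order terms. It would also be interesting to know whether the same leading constants hold for the individual outcome sequences of [2].
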